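\documentclass[12pt]{amsart}
\usepackage{amsfonts,amsmath,amssymb}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\newcommand{\dE}{\mathbb{E}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\dZ}{\mathbb{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eql}{\overset{\mathcal{L}}{=}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\hmu}{\widehat{\mu}}

\begin{document}

\title[P\'olya urns with the large deviations of a random walk]
{Tanny's identity and the irreducible P\'olya urns with the large deviations of a random walk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The number of descents in a random permutation evolves as a P\'olya urn, and it is also distributed as the integer part of a random walk. We determine which other urns behave in this way. We consider irreducible growing urns with finitely many colors and deterministic replacements, balanced or not, in which only the drawn color may be removed. If the vector of draw counts has the large deviation rate function of some random walk, then for a suitable random initial composition it satisfies an exact identity in distribution with this walk at every time. We classify all such urns. They form five explicit families, and the urn of the descents is the only one whose walk has infinitely many possible steps.
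\end{abstract}

\maketitle

\section{Introduction}
\label{S-I}

Let $\pi_n$ be uniformly distributed on the symmetric group $\cS_n$, and let $D_n$ be its number of descents, that is, of indices $k<n$ such that $\pi_n(k)>\pi_n(k+1)$. The distribution of $D_n$ has two classical descriptions. If $\pi_{n+1}$ is built by inserting $n+1$ at a uniform position in $\pi_n$, then $(D_n+1,n-D_n)$ is the composition of Friedman's urn \cite{Friedman}, in which every draw adds one ball of the other color. Besides, Tanny \cite{Tanny} proved that
\begin{equation}
\label{TANNY}
D_n\eql \lfloor U_1+\cdots+U_n\rfloor
\end{equation}
where the $U_k$ are independent and uniform on $[0,1]$. Stanley \cite{Stanley} gave a short proof through fractional parts, and Janson \cite{Janson} gives a detailed account of the other ways of rounding this sum.

Identity \eqref{TANNY} explains why the rate function in the large deviation principle (LDP) for $(D_n/n)$, obtained by Bryc, Minda and Sethuraman \cite{BMS}, is the Cram\'er rate function of the uniform distribution. Bercu, Bonnefont and Richou \cite{BBR} derived sharp large deviations and concentration inequalities from each of the two descriptions, and an expansion to all orders was given in \cite{BBFR}. In \cite{BBR}, the route through \eqref{TANNY} is presented as the simpler one, but as peculiar to descents. This suggests the following question.

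\smallskip
\begin{center}
\emph{Which P\'olya urns have the large deviations of a random walk,\\ and which of them satisfy an exact identity such as \eqref{TANNY}?}
\end{center}
\smallskip

Much is known on how to compute the rate function of a given urn. Flajolet, Gabarr\'o and Pekari \cite{FGP} and Flajolet, Dumas and Puyhaubert \cite{FDP} analyze balanced two-color urns through generating functions. Franchini \cite{Franchini1,Franchini3} obtains a differential equation for the asymptotic cumulant generating function of a two-color urn with a general drawing rule, and solves it in the affine case. When the drawing rule may be nonlinear, one can also start from a rate function and look for an urn, see \cite{Franchini2}. We are not aware of any work which decides, even for two colors, when the rate function of a P\'olya urn is of Cram\'er's type.

We answer both parts of the question for irreducible growing urns with deterministic replacements in which only the drawn color may be removed. The number of colors is any integer $d\geq2$, no balance condition is imposed, and the quantity under study is the vector of draw counts. First, equality of the rate functions forces an exact identity in distribution, for a suitable random initial composition. Second, this happens for exactly five families of urns. The reason is algebraic: modulo $\dZ^d$, the possible steps of the walk must form a compact group, and very few groups fit. The circle gives the descents. The finite groups give, among others, the urn with replacement matrix
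$\left(\begin{smallmatrix}1&3\\3&1\end{smallmatrix}\right)$.
If it starts with two balls of each color, the number of times that a given color is chosen in $n$ draws is distributed as $\lfloor \Bin(2n+1,1/2)/2\rfloor$.

Section \ref{S-U} describes the model and Section \ref{S-MR} contains our results. Three lemmas are established in Section \ref{S-LEM}, and the proofs of the results occupy Sections \ref{S-EX} to \ref{S-COR}.

\section{The urn framework}
\label{S-U}

Vectors are rows unless stated otherwise, $e_1,\ldots,e_d$ is the canonical basis of $\dR^d$, and inequalities between vectors hold coordinatewise. We write $|x|=x_1+\cdots+x_d$ and $\|t\|=\max_i|t_i|$. Let $R$ be a real $d\times d$ matrix, $d\geq2$, with row sums $r_1,\ldots,r_d$. The following assumption is in force throughout the paper.

\begin{itemize}
\item[(A)] The off-diagonal entries of $R$ are nonnegative, the directed graph of the pairs $i\neq j$ with $R_{ij}>0$ is strongly connected, and the largest real eigenvalue $\lambda$ of $R$ is positive.
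\end{itemize}

The urn starts from a nonzero composition $Z_0=z\geq0$. When its composition is $Z_n$, color $i$ is drawn with probability $Z_{n,i}/|Z_n|$ and the $i$th row of $R$ is added. If $X_{n,i}$ is the number of times that color $i$ appears in the first $n$ draws, then
$$Z_n=z+X_nR.$$
We call $z$ \emph{admissible} if almost surely $Z_n\geq0$ for all $n$. This is automatic when $R$ has no negative entry.

By the Perron--Frobenius theorem, $Rv=\lambda v$ for a positive column vector $v$ with $\|v\|=1$. Set $\gamma=\lambda\min_iv_i>0$. Whenever $z$, $x$ and $z+xR$ are nonnegative, we have
\begin{equation}
\label{GROWTH}
|z+xR|\geq(z+xR)v\geq\gamma|x|.
\end{equation}
In particular, $|Z_n|\geq\gamma n$. We shall use the linear forms
$$\ell_i(y)=(yR)_i,\qquad \ell(y)=\sum_{i=1}^d\ell_i(y)=\sum_{j=1}^dr_jy_j,$$
the simplex $\Delta=\{y\geq0,\ |y|=1\}$ and its compact convex subset $K=\{y\in\Delta,\ yR\geq0\}$. By \eqref{GROWTH}, $\ell\geq\gamma$ on $K$.

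For any probability measure $\mu$ on $\dR^d$, the Cram\'er rate function is
$$I_\mu(x)=\sup_{t\in\dR^d}\bigl\{\langle t,x\rangle-L(t)\bigr\}
\quad\text{where}\quad L(t)=\log\int e^{\langle t,y\rangle}\mu(dy).$$
We denote by $g\mu$ the measure with density $g$ with respect to $\mu$. If $\mu(K)=1$, we set $\kappa=\int\ell\,d\mu>0$ and we let $\hmu=\ell\mu/\kappa$ be the size-biased version of $\mu$. For a balanced urn, that is when $r_1=\cdots=r_d$, we have $\hmu=\mu$.

\section{Main results}
\label{S-MR}

\subsection{From large deviations to an exact identity}
We begin by showing that an urn cannot resemble a random walk on the exponential scale only. All LDPs have speed $n$.

\begin{thm}
\label{T-EXACT}
Assume {\rm(A)} and let $\mu$ be a probability measure on $\dR^d$. The following statements are equivalent.
\begin{itemize}
\item[(a)] For some admissible initial composition, $(X_n/n)$ satisfies the LDP with rate function $I_\mu$.
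\item[(b)] Admissible initial compositions exist, and this LDP holds for each of them.
\item[(c)] We have $\mu(K)=1$ and
\begin{equation}
\label{CONV}
\mu*(\ell\mu)=\sum_{i=1}^d\delta_{e_i}*(\ell_i\mu).
\end{equation}
\item[(d)] We have $\mu(K)=1$. Moreover, let $Y_0,Y_1,\ldots$ be independent, $Y_0$ with law $\hmu$ and the others with law $\mu$. Then $Y_0R$ is almost surely admissible, and the urn started from $Y_0R$ satisfies, for every $n\geq0$,
\begin{equation}
\label{EXACT}
Y_0+X_n\eql Y_0+Y_1+\cdots+Y_n.
\end{equation}
\end{itemize}
In that case, for each admissible initial composition there is a constant $C$ such that, for all $n\geq1$ and $t\in\dR^d$,
\begin{equation}
\label{LOGN}
\bigl|\log\dE\bigl[e^{\langle t,X_n\rangle}\bigr]-nL(t)\bigr|\leq C\bigl(1+\log n+\|t\|\bigr).
\end{equation}
\end{thm}

When these statements hold, we call $\mu$ the \emph{step law} of $R$. It is unique by \eqref{LOGN}. Like \eqref{TANNY}, identity \eqref{EXACT} concerns each fixed time and not the law of the process.

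\subsection{The five families}
Our second theorem lists all the solutions. When $d=2$, a point of $\Delta$ is $(1-x,x)$, and we describe $\mu$ by a random variable $\xi$ distributed as the second coordinate.

\begin{thm}
\label{T-CLASS}
Assume {\rm(A)}. A probability measure $\mu$ is the step law of $R$ if and only if, after relabeling the colors and multiplying $R$ by a positive constant, one of the following holds.
\begin{itemize}
\item[(U)] $d=2$, $\xi$ is uniform on $[0,1]$ and
$$R=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$
\item[(D)] $d=2$, $m\xi$ is uniform on $\{0,\ldots,m-1\}$ for an integer $m\geq3$, and
$$R=\begin{pmatrix}1&m-1\\m+1&-1\end{pmatrix}.$$
\item[(B)] $d=2$, $2\xi$ has the $\Bin(2,p)$ distribution with $0<p<1$, $q=1-p$, and
$$R=\begin{pmatrix}pq^2&p^2(1+q)\\q^2(1+p)&p^2q\end{pmatrix}.$$
\item[(M)] $d\geq2$, $\mu=\sum_ia_i\delta_{e_i}$ with positive weights, and for all $i,j$, equal or not,
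\begin{equation}
\label{EQM}
a_iR_{ij}+a_jR_{ji}=a_ia_j(r_i+r_j).
\end{equation}
\item[(H)] $d\geq2$, $\mu=c\,\delta_{(e_1+e_2)/2}+\sum_{i\neq2}a_i\delta_{e_i}$ with positive weights, \eqref{EQM} holds for all $i,j\neq2$, and
\begin{gather}
R_{1j}+R_{2j}=a_j(r_1+r_2+2r_j)\quad\text{for }j\neq2,\label{EQH1}\\
R_{12}=-R_{22}=\frac{c^2(r_1+r_2)}{2a_1},\qquad R_{j2}=0\quad\text{for }j\geq3.\label{EQH2}
\end{gather}
\end{itemize}
\end{thm}

\begin{rem}
Under (A), the urn of the descents is therefore the only one whose step law has infinite support, whatever the number of colors. Families (D) and (H) have $R_{22}<0$, so an urn without removals must belong to (U), (B) or (M).
\end{rem}

\begin{rem}
For $d=2$, family (M) consists of matrices of rank one. This is no longer so for $d=3$. Consider
$$
\begin{pmatrix}1&2&0\\0&1&2\\2&0&1\end{pmatrix}
\qquad\text{and}\qquad
\begin{pmatrix}1&2&0\\5&-2&6\\2&0&1\end{pmatrix}.
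$$
The first matrix belongs to (M) and the second to (H), with all weights equal to $1/3$. Start the first urn from a uniformly chosen row, and count this choice as a draw. The draws are dependent, since the sequence cannot begin with the colors $1,3$. Nevertheless, by \eqref{EXACT}, the counts are exactly multinomial at every time.
\end{rem}

\begin{rem}
When $R$ is invertible, $X_n$ and $Z_n$ are affine images of one another, so both theorems can be read as results on the composition. We make no claim on the composition alone when $R$ is singular, nor on reducible urns or random replacements.
\end{rem}

\subsection{Integer parts and permutation statistics}
For two colors, the random initial composition can be dispensed with, and we obtain all the urns with an identity of Tanny's type. Write $W_n=X_{n,2}$.

\begin{cor}
\label{C-FLOOR}
Assume {\rm(A)} and $d=2$. The matrix $R$ has a step law if and only if there exist an admissible $z$, a bounded random variable $\eta$ and independent identically distributed real random variables $(\xi_k)$ such that, for all $n\geq1$,
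\begin{equation}
\label{FLOOR}
W_n\eql\lfloor\eta+\xi_1+\cdots+\xi_n\rfloor.
\end{equation}
Up to scaling and exchange of the colors, these matrices are those of the table below, which gives one such $z$ in each case. Here $0<p<1$, $q=1-p$, and the $V_k$ are independent and uniform on $\{0,\ldots,m-1\}$.
$$
\begin{array}{c|c|c}
R&z&\text{law of }W_n\\ \hline
\rule{0pt}{3ex}{\rm(U)}&(1,0)&\lfloor U_1+\cdots+U_n\rfloor\\[1ex]
{\rm(D)}&(m,0)&\lfloor(V_1+\cdots+V_n)/m\rfloor\\[1ex]
{\rm(B)}&\frac12\bigl(q^2(1+2p),\,p^2(1+2q)\bigr)&\lfloor\Bin(2n+1,p)/2\rfloor\\[1ex]
\left(\begin{smallmatrix}pq&p^2\\q(1+q)&-p^2\end{smallmatrix}\right)&(q,0)&\lfloor\Bin(n,p)/2\rfloor\\[2ex]
\left(\begin{smallmatrix}qr_1&pr_1\\qr_2&pr_2\end{smallmatrix}\right),\ r_i>0&(q,p)&\Bin(n,p)
\end{array}
$$
\end{cor}

\begin{rem}
The first line is \eqref{TANNY}. The second is the law of the carry when $n$ random digits are added in base $m$, studied by Holte \cite{Holte} and by Diaconis and Fulman \cite{DF}. It amounts to a recurrence of Eulerian type, compare Carlitz \cite{Carlitz}, and we claim no novelty for it. The main point is that the table is complete. On each line, the tail of $W_n$ is that of a sum of independent variables, so the direct route of \cite{BBR} to sharp tail estimates is open.
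\end{rem}

The number of alternating runs and the length of the longest alternating subsequence are proposed in \cite{BBR} as further targets for the martingale method. For them, no such direct route exists.

\begin{cor}
\label{C-PEAKS}
Let $T_n$ be the number of peaks, the number of alternating runs, or the length of the longest alternating subsequence of $\pi_n$. There is no probability measure $\mu$ on $\dR$ such that $(T_n/n)$ satisfies the LDP with rate function $I_\mu$.
\end{cor}

\section{Three key lemmas}
\label{S-LEM}

Set $m_n(t)=\dE[\exp\langle t,X_n\rangle]$. The first lemma controls the influence of the initial composition. We say that a possibly random $Z_0$ is \emph{regular} if, for some constant $b\geq 1$, it is almost surely admissible with $1/b\leq|Z_0|\leq b$.

\begin{lem}
\label{L-COMP}
Let $m_n$ and $\widetilde m_n$ correspond to two regular initial compositions $Z_0$ and $\widetilde Z_0$. There is a constant $C$ such that, for all $n\geq1$ and $t\in\dR^d$,
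$$|\log m_n(t)-\log\widetilde m_n(t)|\leq C\bigl(1+\log n+\|t\|\bigr).$$
\end{lem}

\begin{proof}
We first check that, from any admissible composition, the urn can reach compositions whose coordinates are all arbitrarily large. Let $\rho=\max(1,\max_i|R_{ii}|)$. Suppose that all the colors of a nonempty proper subset $J$ have mass at least $N$. By (A), there are $j\in J$ and $i\notin J$ with $R_{ji}>0$. With positive probability, color $j$ is drawn $\lfloor N/(2\rho)\rfloor$ times in a row. Its mass then remains at least $N/2$, no other mass decreases, and color $i$ reaches mass at least $R_{ji}\lfloor N/(2\rho)\rfloor$. By \eqref{GROWTH}, some color has mass at least $\gamma n/d$ at time $n$. Taking $n$ large and repeating the above step $d-1$ times proves the claim.

Let $b$ be the constant associated with $Z_0$. By the claim and countable additivity, there is an integer $k$ such that the event $\{\widetilde Z_k\geq(b,\ldots,b)\}$ has probability $\varepsilon>0$. Moreover, $\widetilde Z_k$ is almost surely admissible and $|\widetilde Z_k|\leq B$ for some constant $B$.

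Now let $z\leq z'$ be admissible, with $|z|\geq1/b$ and $|z'|\leq B$. Let $w$ be a sequence of $n$ colors which has positive probability from $z$, and let $x_j$ be the vector of counts of its first $j$ terms. The probability of $w$ is a product of $n$ fractions with denominators $|z+x_jR|$, $0\leq j<n$. The numerators do not decrease when $z$ is replaced by $z'$. Hence, by \eqref{GROWTH},
$$
\frac{\dP_z(w)}{\dP_{z'}(w)}\leq\prod_{j=0}^{n-1}\frac{|z'+x_jR|}{|z+x_jR|}
\leq bB\prod_{j=1}^{n-1}\Bigl(1+\frac{B}{\gamma j}\Bigr)\leq bB(en)^{B/\gamma}.
$$
The Markov property at time $k$ now gives
$$
e^{k\|t\|}\,\widetilde m_n(t)\geq\widetilde m_{n+k}(t)\geq\frac{\varepsilon e^{-k\|t\|}}{bB(en)^{B/\gamma}}\,m_n(t).
$$
The opposite bound follows by exchanging the two urns.
\end{proof}

The second lemma is the heart of the classification. Let $\pi$ be the projection of $\dR^d$ onto the torus $\dR^d/\dZ^d$, and let $h_{ij}=(e_i+e_j)/2$ for $i\neq j$. The vertices of $\Delta$ are sent to $0$. Every other point of $\Delta$ lies in $[0,1[^d$, so it is the only point of $\Delta$ in its class.

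\begin{lem}
\label{L-GROUP}
Let $\mu$ satisfy condition {\rm(c)} of Theorem \ref{T-EXACT} and let $S$ be its support. No coordinate vanishes identically on $S$. The set $G=\pi(S)$ is a compact group, and the image of $\hmu$ under $\pi$ is its Haar measure. After relabeling the colors, the set $S^\circ$ of points of $S$ which are not vertices of $\Delta$ is one of the following:
\begin{itemize}
\item[(i)] the empty set;
\item[(ii)] $\{h_{12},h_{13},h_{23}\}$;
\item[(iii)] $\{(1-k/m)e_1+(k/m)e_2,\ 0<k<m\}$ for an integer $m\geq2$;
\item[(iv)] the open edge $]e_1,e_2[$.
\end{itemize}
\end{lem}

\begin{proof}
Let $\bar y$ be the mean of $\mu$. Taking first moments in \eqref{CONV} and canceling $\int y\,\ell(y)\mu(dy)$, we find $\kappa\bar y=\bar yR$. If $\bar y_i=0$, this gives $\bar y_j=0$ for every $j\neq i$ with $R_{ji}>0$. By (A), we would get $\bar y=0$, which contradicts $|\bar y|=1$. This proves the first assertion.

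Since $\ell>0$ on $S$, the left-hand side of \eqref{CONV} has support $S+S$. Therefore
$$S+S\subset\bigcup_{i=1}^d(S+e_i),$$
and the compact set $G$ is stable under addition. For $g\in G$, there are integers $n_k\to\infty$ with $n_kg\to0$, so that $-g=\lim(n_k-1)g\in G$. Thus $G$ is a group.

Projecting \eqref{CONV}, we obtain $\pi\mu*\pi\hmu=\pi\hmu$. As $\pi\mu$ has support $G$, its Fourier coefficient at a nontrivial character of $G$ differs from $1$. The corresponding coefficient of $\pi\hmu$ must vanish, so $\pi\hmu$ is the Haar measure.

Let $y\in S^\circ$, and let $y'\in S^\circ$ be such that $\pi(y')=-\pi(y)$. Then $y_i+y'_i$ equals $1$ if $y_i\neq0$, and $0$ otherwise. Since $|y+y'|=2$, we conclude that \emph{every nonzero element of $G$ has exactly two nonzero coordinates}.

If these two coordinates are always the same, say $1$ and $2$, then $G$ is a closed subgroup of the circle $\pi([e_1,e_2])$. This gives (i), (iii) or (iv). Otherwise, take nonzero $g,g'\in G$ with different pairs. These pairs intersect, for otherwise $g+g'$ would have four nonzero coordinates. Say that they are $\{1,2\}$ and $\{1,3\}$. Coordinates $2$ and $3$ of $g+g'$ and of $g-g'$ are nonzero, so the first coordinate of both vanishes. Hence $g_1=g_1'=1/2$, which means that $g=\pi(h_{12})$, $g'=\pi(h_{13})$ and $g+g'=\pi(h_{23})$. The pair of any nonzero element of $G$ meets each of these three pairs, so it is contained in $\{1,2,3\}$. It differs from at least one of them, and the same argument shows that the element is the class of a midpoint. This gives (ii).
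\end{proof}

\begin{rem}
For finite $G$, the last step parallels the classification by Batyrev and Nill \cite{BN} of lattice polytopes of degree at most one, in the case of simplices. Case (ii) corresponds to their exceptional triangle. Reduction modulo one is also the idea of Stanley's proof of \eqref{TANNY}.
\end{rem}

Write $a_i=\mu(\{e_i\})$. When $S$ is finite, symmetrizing the left-hand side of \eqref{CONV} shows that this equation is equivalent to
\begin{equation}
\label{POINT}
\frac{\ell(s)}{2}\sum_{y+y'=s}\mu(\{y\})\mu(\{y'\})=\sum_{i=1}^d\ell_i(s-e_i)\mu(\{s-e_i\})
\end{equation}
for all $s\in2\Delta$, the first sum being over ordered pairs. The third lemma solves these equations along an edge.

\begin{lem}
\label{L-MID}
Let $\mu$ satisfy condition {\rm(c)} and have finite support $S$. Assume that $S\,\cap\,]e_i,e_j[\,=\{h_{ij}\}$ and set $c_{ij}=\mu(\{h_{ij}\})$. Then $a_i+a_j>0$. If $a_i>0$, then
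\begin{equation}
\label{MID}
R_{ii}=a_ir_i\qquad\text{and}\qquad R_{ji}=a_i(2r_i+r_j).
\end{equation}
If $a_i>0$ and $a_j>0$, then $c_{ij}^2=4a_ia_j$.
\end{lem}

\begin{proof}
At the points $2e_i$, $e_i+h_{ij}$ and $e_i+e_j$, equation \eqref{POINT} only involves atoms on the edge. It gives respectively
\begin{equation}
\label{EDGE}
\begin{gathered}
a_i^2r_i=a_iR_{ii},\qquad a_i(3r_i+r_j)=R_{ii}+R_{ji},\\
(r_i+r_j)\bigl(a_ia_j+c_{ij}^2/2\bigr)=a_iR_{ij}+a_jR_{ji}.
\end{gathered}
\end{equation}
As $r_i+r_j=2\ell(h_{ij})>0$, the third equation shows that $a_i+a_j>0$. The first two yield \eqref{MID} when $a_i>0$. If both weights are positive, \eqref{MID} and its counterpart for $j$ turn the right-hand side of the third equation into $3a_ia_j(r_i+r_j)$, whence $c_{ij}^2=4a_ia_j$.
\end{proof}

\section{Proof of the exact identity}
\label{S-EX}

We prove Theorem \ref{T-EXACT}. Since (b) implies (a), three implications remain. Varadhan's lemma and the G\"artner--Ellis theorem are Theorems 4.3.1 and 2.3.6 in \cite{DZ}.

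\subsection*{From (a) to (c)}
The function $L$ is convex and lower semicontinuous, so it is the Legendre transform of $I_\mu$. As $X_n/n$ stays in the compact set $\Delta$, Varadhan's lemma gives, for all $t\in\dR^d$,
\begin{equation}
\label{LIMCGF}
\lim_{n\to\infty}\frac1n\log m_n(t)=L(t).
\end{equation}
Let $g$ be a linear form such that $g(X_n)\leq\alpha n+C$ almost surely for all $n$. By \eqref{LIMCGF}, $\int e^{ug}d\mu\leq e^{u\alpha}$ for all $u>0$, so that $g\leq\alpha$ on the support of $\mu$. Applying this to the forms $-y_i$, $\pm|y|$ and $-\ell_i(y)$, we obtain $\mu(K)=1$. Consequently, $L$ is smooth and $\nabla L(t)\in K$.

Fix $t$, and let $\dE_{n,t}$ be the expectation under the probability with density $\exp\langle t,X_n\rangle/m_n(t)$. Under these probabilities, the normalized cumulant generating function of $X_n$ converges to $L(t+\cdot)-L(t)$. Chernoff's inequality then shows that $X_n/n$ tends to $\nabla L(t)$ in probability. Since $\ell(\nabla L(t))>0$, bounded convergence gives
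$$
\frac{m_{n+1}(t)}{m_n(t)}=\dE_{n,t}\Bigl[\sum_{i=1}^de^{t_i}\frac{z_i+\ell_i(X_n)}{|z|+\ell(X_n)}\Bigr]
\longrightarrow\sum_{i=1}^de^{t_i}\frac{\ell_i(\nabla L(t))}{\ell(\nabla L(t))}.
$$
By Ces\`aro's lemma and \eqref{LIMCGF}, this limit equals $M(t)=e^{L(t)}$. For two colors, this is Franchini's equation \cite{Franchini1,Franchini3}. As $\nabla M=M\nabla L$, it can be written
$$
M(t)\,\ell(\nabla M(t))=\sum_{i=1}^de^{t_i}\ell_i(\nabla M(t)).
$$
The two sides are the Laplace transforms of the two sides of \eqref{CONV}, which proves (c).

\subsection*{From (c) to (d)}
For any linear form $g$, symmetry gives
\begin{equation}
\label{SYM}
g\,\mu^{*(n+1)}=(n+1)\,(g\mu)*\mu^{*n}.
\end{equation}
The right-hand side of \eqref{EXACT} therefore has law
$$\nu_n=\hmu*\mu^{*n}=\frac{\ell\,\mu^{*(n+1)}}{(n+1)\kappa},$$
which is carried by $(n+1)K$. Assume that $Y_0+X_n$ has law $\nu_n$, as is the case for $n=0$. The composition $(Y_0+X_n)R$ is then nonnegative and nonzero. Given $Y_0+X_n=y$, color $i$ is drawn with probability $\ell_i(y)/\ell(y)$. By \eqref{SYM} and \eqref{CONV}, the law of $Y_0+X_{n+1}$ is
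\begin{align*}
\sum_{i=1}^d\delta_{e_i}*\Bigl(\frac{\ell_i}{\ell}\,\nu_n\Bigr)
&=\frac1{(n+1)\kappa}\sum_{i=1}^d\delta_{e_i}*\bigl(\ell_i\,\mu^{*(n+1)}\bigr)\\
&=\frac1\kappa\sum_{i=1}^d\delta_{e_i}*(\ell_i\mu)*\mu^{*n}=\nu_{n+1}.
\end{align*}
This proves both \eqref{EXACT} and the admissibility of $Y_0R$. In case (U), the computation is the classical recursion for the Irwin--Hall densities, see \cite[Remark 3.3]{Janson}.

\subsection*{From (d) to (b)}
The initial composition $Y_0R$ is regular, because $|Y_0R|=\ell(Y_0)$ is bounded and at least $\gamma$. Since $|\langle t,Y_0\rangle|\leq\|t\|$, identity \eqref{EXACT} shows that the corresponding urn satisfies
$$|\log m_n(t)-nL(t)|\leq2\|t\|.$$
Lemma \ref{L-COMP} then gives \eqref{LOGN} for every admissible $z$. As $L$ is finite and smooth on $\dR^d$, (b) follows from the G\"artner--Ellis theorem. \qed

\section{Proof of the classification}
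\label{S-CL}

We prove Theorem \ref{T-CLASS} by solving condition (c), which is invariant under relabeling and scaling. In Steps 1 to 6, we assume (c) and go through the cases of Lemma \ref{L-GROUP}. Recall that $\ell>0$ on $S$.

\subsection*{Step 1. The trivial group}
In case (i), $\mu$ is carried by the vertices, and all the $a_i$ are positive by Lemma \ref{L-GROUP}. Both sides of \eqref{POINT} vanish unless $s=e_i+e_j$, and at these points \eqref{POINT} is equivalent to \eqref{EQM}. This is family (M).

\subsection*{Step 2. The three midpoints do not occur}
In case (ii), Lemma \ref{L-MID} shows that each of the three edges has an endpoint of positive mass. We may thus assume that $a_1,a_2>0$, so that $c_{12}^2=4a_1a_2$. Set $\beta=\ell(h_{23})=(r_2+r_3)/2>0$. At the point $s=e_1+h_{23}=h_{12}+h_{13}$, equations \eqref{POINT} and \eqref{MID} give
$$
(r_1+\beta)(a_1c_{23}+c_{12}c_{13})=c_{23}\,\frac{R_{21}+R_{31}}2=a_1c_{23}(2r_1+\beta).
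$$
Hence $(r_1+\beta)c_{12}c_{13}=r_1a_1c_{23}$. As $r_1=\ell(e_1)>0$, we get $c_{12}c_{13}<a_1c_{23}$. Exchanging colors $1$ and $2$, we also get $c_{12}c_{23}<a_2c_{13}$. The product of these inequalities yields $c_{12}^2<a_1a_2$, a contradiction.

\subsection*{Step 3. One midpoint and a missing vertex}
Consider case (iii) with $m=2$ and $a_1a_2=0$. By Lemma \ref{L-MID}, we may assume that $a_1>0=a_2$. By Lemma \ref{L-GROUP}, $a_j>0$ for $j\geq3$. Write $h=h_{12}$ and $c=c_{12}$. We list the points at which one side of \eqref{POINT} may be nonzero. The points $e_i+e_j$ with $i,j\neq2$ give \eqref{EQM}. The points $e_j+h$ with $j\neq2$ give \eqref{EQH1}. The points $e_1+e_2=2h$, $e_2+h$ and $e_j+e_2$ with $j\geq3$ give respectively
$$\frac{c^2(r_1+r_2)}2=a_1R_{12},\qquad R_{12}+R_{22}=0,\qquad R_{j2}=0,$$
which is \eqref{EQH2}. This is family (H).

\subsection*{Step 4. All the remaining cases have two colors}
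Let $E=[e_1,e_2]$ and let $\mu_E$ be the restriction of $\mu$ to $E$. We now have $S\subset E\cup\{e_3,\ldots,e_d\}$. Moreover, either $S^\circ$ has at least two points, or $S^\circ=\{h_{12}\}$ and $a_1,a_2>0$.

Suppose that $d\geq3$ and fix $j\geq3$, so that $a_j>0$. Restricting \eqref{CONV} to the segment $e_j+E$ and translating by $-e_j$, we obtain
$$
\varphi_j\,\mu_E=a_j\bigl(R_{j1}\delta_{e_1}+R_{j2}\delta_{e_2}\bigr)
\quad\text{where}\quad\varphi_j=a_j(r_j+\ell)-\ell_j.
$$
The function $\varphi_j$ is affine and vanishes on $S^\circ$. If $S^\circ$ has at least two points, $\varphi_j$ vanishes on $E$. In the other situation, it vanishes at the midpoint and is nonnegative at both endpoints, so it vanishes on $E$ as well. Thus $R_{j1}=R_{j2}=0$ for all $j\geq3$, which contradicts (A). Hence $d=2$.

\subsection*{Step 5. One midpoint and both vertices}
Let $d=2$, $S^\circ=\{h_{12}\}$ and $a_1,a_2>0$. By Lemma \ref{L-MID}, the total mass of $\mu$ is $(\sqrt{a_1}+\sqrt{a_2})^2$. Thus $a_1=q^2$, $c_{12}=2pq$ and $a_2=p^2$ with $p+q=1$, and
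\begin{equation}
\label{MATB}
R=\begin{pmatrix}q^2r_1&p^2(r_1+2r_2)\\q^2(2r_1+r_2)&p^2r_2\end{pmatrix}.
\end{equation}
The first row sums to $r_1$, which forces $qr_1=pr_2$. Scaling so that $r_1=p$ and $r_2=q$, we find family (B).

\subsection*{Step 6. The circle and the larger cyclic groups}
Let $d=2$. We identify $(1-x,x)$ with $x$, so that \eqref{CONV} becomes
\begin{equation}
\label{CONV1}
\mu*(\ell\mu)=\ell_1\mu+\delta_1*(\ell_2\mu)
\end{equation}
on $[0,2]$. On $S$, the function $f=\ell_1/\ell$ satisfies
\begin{equation}
\label{MOB}
f(x')-f(x)=-\frac{(x'-x)\det R}{\ell(x)\ell(x')}.
\end{equation}

In case (iv), Lemma \ref{L-GROUP} shows that $\hmu$ is the Lebesgue measure on $[0,1]$, so $\mu$ has density $\kappa/\ell$. Comparing densities on $]0,1[$ in \eqref{CONV1}, we find $\mu([0,x])=f(x)$. By differentiation and \eqref{MOB}, $\kappa/\ell=-\det R/\ell^2$. Hence $\ell$ is constant, $\mu$ is uniform and $f(x)=x$. After scaling, $\ell_1(x)=x$ and $\ell_2(x)=1-x$, which is (U).

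It remains to treat case (iii) with $m\geq3$. For $0\leq k\leq m$, set
$$x_k=k/m,\qquad\mu_k=\mu(\{x_k\}),\qquad\tau_k=m\,\ell(x_k)/\kappa.$$
The sequence $(\tau_k)$ is arithmetic. By Lemma \ref{L-GROUP}, $\hmu$ gives mass $1/m$ to $x_k$ for $0<k<m$, so that $\mu_k=1/\tau_k$ for these $k$. It gives masses $\theta/m$ and $(1-\theta)/m$ to $0$ and $1$, for some $\theta\in[0,1]$. By exchanging the colors, we may assume that either $\theta=1$, or $0<\theta<1$ and $(\tau_k)$ is nondecreasing. In both cases $0\in S$ and $\tau_0>0$. Since $x_2<1$, the masses of \eqref{CONV1} at $x_0,x_1,x_2$ give
$$f(x_0)=\mu_0,\qquad f(x_1)=\mu_0+\theta\mu_1,\qquad f(x_2)=\mu_0+\mu_1+\theta\mu_2.$$
By \eqref{MOB}, the quantity $\tau_k\tau_{k+1}(f(x_{k+1})-f(x_k))$ is the same for $k=0$ and $k=1$. This reads
$$\theta\tau_0=\theta\tau_1+(1-\theta)\tau_2.$$
If $\theta<1$, the right-hand side is at least $\tau_0$, which is impossible. Thus $\theta=1$ and $\tau_0=\tau_1$. It follows that $\ell$ is constant and that $\mu=\hmu$ is uniform on $\{x_0,\ldots,x_{m-1}\}$. Moreover, $f(x_0)=1/m$ and $f(x_1)=2/m$. After scaling, $\ell_1(x)=mx+1$ and $\ell_2(x)=m-1-mx$, which is (D).

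\subsection*{Step 7. The converse}
We finally check (c) for each family. In (U), we have $K=\Delta$ and $\ell=1$. For $0<x<1$, the density of $\mu*\mu$ is $x=\ell_1(x)$ at $x$ and $1-x=\ell_2(x)$ at $1+x$, which is \eqref{CONV1}. In (D), we have $\ell=m$, and $\ell_1,\ell_2\geq0$ on $S$. For $0\leq k<m$, the measure $\mu*\mu$ has mass $(k+1)/m^2$ at $k/m$ and $(m-1-k)/m^2$ at $1+k/m$, which is again \eqref{CONV1}.

In (B), we have $K=\Delta$, the row sums are $p$ and $q$, and \eqref{MATB} holds. Hence \eqref{EDGE} holds for $(i,j)=(1,2)$ and $(2,1)$. These equations cover the five points at which \eqref{POINT} is not trivial.

In (M) and (H), Steps 1 and 3 show that the stated equations are equivalent to \eqref{POINT}, so only $S\subset K$ needs a proof. If $a_i>0$, then \eqref{EQM} gives $R_{ii}=a_ir_i$, whence
$$(1-a_i)r_i=\sum_{j\neq i}R_{ij}>0.$$
Thus $r_i>0$, $R_{ii}>0$ and $e_i\in K$. In (H), $r_1+r_2\geq0$ because $R_{12}\geq0$. Then \eqref{EQH1} and \eqref{EQH2} give $h_{12}R\geq0$. \qed

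\section{Proof of the corollaries}
\label{S-COR}

\begin{proof}[Proof of Corollary \ref{C-FLOOR}]
Assume \eqref{FLOOR}. The case $n=1$ shows that $\xi_1$ is bounded. Moreover, $\log\dE[e^{tW_n}]-n\log\dE[e^{t\xi_1}]$ is bounded in $n$ for every real $t$. By the G\"artner--Ellis theorem, $X_n=(n-W_n,W_n)$ satisfies condition (a) with the law of $(1-\xi_1,\xi_1)$.

Conversely, assume that $R$ has a step law, and apply Theorem \ref{T-CLASS}. Case (U) is \eqref{TANNY}. In case (M), set $(a_1,a_2)=(q,p)$. Equations \eqref{EQM} amount to $R_{ij}=r_ia_j$. Starting from $(q,p)$, the draws are then independent, which gives the last line of the table. In case (H), set $a_1=q$ and $c=p$. Then $R_{11}=qr_1$ and $R_{12}=pr_1$, and we may scale so that $r_1=p$. Equation \eqref{EQH2} gives $r_1+r_2=2q$, and \eqref{EQH1} gives $R_{11}+R_{21}=2q$. We obtain the matrix of the fourth line. It does satisfy (H), and it satisfies (A) since its determinant is negative.

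We now treat (D), (B) and (H) together, with $m=2$ in the last two cases. Let $\xi_k$ be the second coordinate of $Y_k$, and let $V$ be uniform on $\{0,1/m,\ldots,1-1/m\}$. In (D) and (H), $\hmu$ is the law of $V$, and we set $\eta=0$. In (B), $\hmu$ gives masses $q/2$, $1/2$, $p/2$ to $0$, $1/2$, $1$, so it is the law of $V+\eta$ where $2\eta$ is a Bernoulli variable with parameter $p$. With all the variables on the right independent, \eqref{EXACT} reads
$$\xi_0+W_n\eql V+\Sigma_n\quad\text{where}\quad\Sigma_n=\eta+\xi_1+\cdots+\xi_n.$$
Condition both sides on having fractional part $1-1/m$. On the left, this means that $\xi_0=1-1/m$, so the urn starts from $z=(1/m,1-1/m)R$. On the right, given $\Sigma_n$, exactly one value of $V$ is suitable. The conditioning thus leaves the law of $\Sigma_n$ unchanged, and it makes $V+\Sigma_n$ equal to $\lfloor\Sigma_n\rfloor+1-1/m$. Hence $W_n\eql\lfloor\Sigma_n\rfloor$ for the urn started from $z$, which gives the three remaining lines.
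\end{proof}

\begin{proof}[Proof of Corollary \ref{C-PEAKS}]
Let $P_n$ be the number of indices $1<k<n$ with $\pi_n(k-1)<\pi_n(k)>\pi_n(k+1)$. Inserting $n+1$ at either end or next to a peak leaves this number unchanged, and any other insertion increases it by one. Therefore $(2P_n+2,n-1-2P_n)$ is the composition, after $n-1$ draws, of the urn with
$$R=\begin{pmatrix}0&1\\2&-1\end{pmatrix}\qquad\text{and}\qquad z=(2,0),$$
and $P_n=W_{n-1}$. This matrix satisfies (A) and has exactly one zero diagonal entry, unlike every matrix in the table of Corollary \ref{C-FLOOR}. It has no step law, which proves the result for the peaks. Since peaks and valleys alternate, the other two statistics differ from $2P_n$ by a bounded amount. A Cram\'er rate function for either of them would thus give one for $(P_n/n)$.
\end{proof}

\end{document}
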